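\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Regularized Loss Minimization\\ with Optimally Few Calls to the Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a problem with $n$ examples and condition number $\kappa$, proximal stochastic dual coordinate ascent solves $\tO(n+\kappa)$ subproblems involving the regularizer. Accelerated methods bring this number down to $\tO(\kappa^{1/2})$. We show that $\tO(\kappa^{1/3})$ subproblems suffice in the Euclidean case, while the number of products with the examples stays at the accelerated bound $\tO(n+\sqrt{n\kappa})$. For regularizers that are strongly convex in $\ell_p$ the exponent is $p/(4p-2)$, and it is optimal for every $p\in[1,2]$.
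\end{abstract}

\section{Introduction}

Given matrices $X_1,\ldots,X_n\in\reals^{d\times k}$, convex losses $\phi_i:\reals^k\to\reals$, a closed convex regularizer $g:\reals^d\to\reals\cup\{\infty\}$ and $\lambda>0$, we wish to minimize
\begin{equation}\label{eqn:primal}
P(w)=\frac1n\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda g(w).
\end{equation}
Write $w^*$ for the minimizer and $P^*=P(w^*)$. In terms of the convex conjugates $\phi_i^*$ and $g^*$, the dual objective is
\[
D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\lambda g^*\Big(\frac1{\lambda n}\sum_{i=1}^nX_i\alpha_i\Big).
\]
We measure the quality of a pair $(w,\alpha)$ by the duality gap $P(w)-D(\alpha)\ge P(w)-P^*$.

An iteration of the Prox-SDCA method of Shalev-Shwartz and Zhang \cite{SZ12} has two parts. It multiplies by one example, and it computes $\nabla g^*(v)$ by maximizing $v^\top w-g(w)$. For a separable regularizer the second part is cheap. For other regularizers it may require a sort of all $d$ coordinates, a flow computation or a singular value decomposition, and it can dominate the runtime. We therefore count the two parts separately.

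\begin{definition}
A \emph{call to the regularizer} takes $v\in\reals^d$ and returns $g^*(v)$ and $\nabla g^*(v)$. A \emph{proximal call} also takes $\rho\ge0$, and does the same for $g+\frac\rho2\|\cdot\|_2^2$. We let $\cC\ge d$ bound the time of a call.
\end{definition}

Throughout, $g$ is $1$-strongly convex with respect to $\|\cdot\|_p$, where $p\in[1,2]$, and $1/p+1/q=1$. We treat two classes of losses.

\begin{definition}
A loss $\phi_i$ is $L$-Lipschitz if $|\phi_i(z)-\phi_i(z')|\le L\|z-z'\|_\infty$ for all $z,z'$. It is $(1/\gamma)$-smooth if $\|\nabla\phi_i(z)-\nabla\phi_i(z')\|_1\le\|z-z'\|_\infty/\gamma$ for all $z,z'$.
\end{definition}

For $k=1$ these are the usual notions. The analysis in \cite{SZ12} permits arbitrary norms. The norms above include those of all three applications given there.

\section{Main Results}

The core of our method is the procedure in Figure~\ref{fig:alg}, which halves a bound on the sub-optimality. Put $h=\lambda g$ and
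\[
Aw=(X_i^\top w)_{i\le n},\qquad A^*a=\frac1n\sum_iX_ia_i,\qquad\Phi(z)=\frac1n\sum_i\phi_i(z_i),\qquad\nabla\Phi(z)=(\nabla\phi_i(z_i))_{i\le n}.
\]
An \emph{atom} is a pair $(u,c)$ with $c\ge h(u)$. Its \emph{value} is $\Phi(Au)+c$, and its \emph{error} $\err(u,c)$ is its value minus $P^*$. Each call to the regularizer produces an atom, and convex combinations of atoms are atoms.

The procedure minimizes the value over the convex hull of all atoms found so far. This requires no further calls, and the gradient of the loss at the minimizer is a dual vector. The next call is made at a weighted average of these dual vectors. The error of such a scheme is governed by how far the dual vector moves when an atom is added.

Over $T$ steps, smoothness of the loss bounds a typical move by $T^{-1/2}$, and this leads to $\sqrt\kappa$ calls. To do better, we add Gaussian noise to the predictions and average the dual vector over the noise. In the Euclidean case a move is then proportional to the decrease of the objective, and no longer to its square root. A typical move becomes $T^{-1}$, which leads to $\kappa^{1/3}$ calls. The noise changes the objective very little, because the product of a unit vector with a standard Gaussian vector has unit variance in every dimension. Finally, the dual vector moves slowly enough that we can avoid a pass over the data at each step.

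\begin{figure}[htbp]
\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\begin{center}\textbf{\texttt{Procedure Halve}}\end{center}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{Input} an atom $(0,c_0)$ of error at most $1$, where $\Phi(0)=0$ and $\nabla\Phi(0)=0$\\
\textbf{Parameters} $\sigma=10^{-4}$, $T$ as in \eqref{eqn:T}, $N=8T$, $\theta=\sqrt{\sigma T/\kappa}$\\
\textbf{Let} $Z=\sigma G\zeta$, with $G$ from Lemma~\ref{lem:noise} and $\zeta$ standard Gaussian\\
\textbf{Notation}\\
\>$\cA_t$ is the convex hull of the triples $(u_0,c_0,y_0),\ldots,(u_t,c_t,y_t)$\\
\>$a_t(z)=\nabla\Phi(y+z)$, where $(u,c,y)$ minimizes $\Phi(y+z)+c$ over $\cA_t$\\
\>$\bar a_t=\E_\zeta\,a_t(Z)$ and $\bar\xi_t=-A^*\bar a_t$\\
\textbf{Let} $u_0=0$, $y_0=0$, $v=0$, $j=0$, and draw an estimate $\xi_0$ of $\bar\xi_0$\\
\textbf{Iterate:} for $t=1,\ldots,N$:\\
\>$\tau\leftarrow2/(j+2)$ and $\tilde v_t\leftarrow(1-\tau)v+\tau\xi_{t-1}$\\
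\>Call the regularizer: $u_t\leftarrow\nabla h^*(\tilde v_t)$ and $c_t\leftarrow\tilde v_t^\top u_t-h^*(\tilde v_t)$\\
\>Draw an estimate $y_t$ of $Au_t$\\
\>Draw an estimate $\xi_t'$ of $\bar\xi_t$, and then a second estimate $\xi_t$\\
\>If $\|\xi_t'-\xi_{t-1}\|_q\le\theta$, \emph{accept} the step: $v\leftarrow(1-\tau)v+\tau\xi_t$ and $j\leftarrow j+1$\\
\textbf{Output} $(u,c)$, where $(u,c,y)$ minimizes $\Phi(y)+c$ over $\cA_N$ to accuracy $\sigma$
\end{tabbing}
\end{minipage}}
\end{center}
\caption{One phase of the method. The estimates are constructed in Lemma~\ref{lem:est}.}\label{fig:alg}
\end{figure}

All theorems use the following conventions.
\begin{itemize}
\item Every column of every $X_i$ has $\ell_q$ norm at most $R$.
\item The initial gap satisfies $P(\nabla g^*(0))-D(0)\le1$. This holds if $g$ is minimized at $0$, the losses are non-negative, and $\frac1n\sum_i\phi_i(0)\le1$.
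\item Each $X_i$ is stored explicitly and has at most $s$ non-zero entries, where $s\ge k$. A smooth loss and its gradient can be evaluated in time $\tO(k)$. Runtime counts operations on real numbers, and $\tO$ hides powers of $\log(ndk\kappa/\epsilon)$, where $\epsilon\in(0,1)$ is the target accuracy.
\end{itemize}
Define
\[
\nu=\frac1{2+2/q}=\frac p{4p-2},
\]
so that $\nu=1/3$ for $p=2$, and $\nu<1/2$ for every $p>1$.

\begin{theorem}\label{thm:smooth}
Let every $\phi_i$ be $(1/\gamma)$-smooth, and let $\kappa=\max\{2,R^2/(\lambda\gamma)\}$. There is a randomized algorithm that returns $(w,\alpha)$ with $\E[P(w)-D(\alpha)]\le\epsilon$ after $\tO(\kappa^\nu)$ calls to the regularizer. Its runtime is
\[
\tO\Big(s\,(n+\sqrt{n\kappa})+\kappa^\nu\,(\cC+k^4\kappa^3)\Big).
\]
\end{theorem}

For the same guarantee, Theorem~1 of \cite{SZ12} uses $\tO(n+\kappa)$ calls and time $\tO((s+\cC)(n+\kappa))$. Accelerated variants \cite{SZ16,LLX14} replace $n+\kappa$ by $n+\sqrt{n\kappa}$. Accelerated gradient ascent on the dual needs $\tO(\sqrt\kappa)$ calls, with a pass over the data for each. The best dimension-free combination we know of is achieved by mini-batch methods \cite{MS17,AZ18}. For $p=2$ they use $\tO(\sqrt\kappa)$ proximal calls and time
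\begin{equation}\label{eqn:sota}
\tO\big(s\,(n+\sqrt{n\kappa})+\sqrt\kappa\,\cC\big).
\end{equation}
Theorem~\ref{thm:smooth} keeps the first term of \eqref{eqn:sota} and lowers the exponent in the second. It also uses only the weaker type of call.

The idea that a slowly moving center can beat the usual accelerated rate is not ours. Mart\'inez-Rubio, Guzm\'an, Bullins and Molina \cite{MG26,MBGM26}, and Loginov et al.\ \cite{L26}, use it for black-box minimization when the domain and the regularity of the objective are measured in different norms. These works build on nested convex body chasing \cite{BKLLS20}. Our $\bar a_t$ is a functional version of the Steiner point, whose movement is bounded in \cite{L26} through Gaussian width. We show that the dual of \eqref{eqn:primal} has such a favorable geometry under the ordinary assumptions of Prox-SDCA, we determine its exact exponent, and we exploit it without giving up the stochastic cost $n+\sqrt{n\kappa}$.

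For a Lipschitz loss we assume that a \emph{smoothing} can be evaluated. By this we mean, for a given $\gamma$, a convex $(1/\gamma)$-smooth function $\tilde\phi_i$ with $\phi_i-\tO(\gamma L^2)\le\tilde\phi_i\le\phi_i$. Standard choices \cite{N05} are the Moreau envelope for $k=1$ and a shifted soft-max for the multiclass hinge loss.

\begin{theorem}\label{thm:lip}
Let every $\phi_i$ be $L$-Lipschitz. Then the conclusion of Theorem~\ref{thm:smooth} holds with $\kappa=\max\{2,(RL)^2/(\lambda\epsilon)\}$.
\end{theorem}

The next result shows that the exponent in Theorem~\ref{thm:smooth} cannot be lowered, even with unlimited computation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $p\in[1,2]$ and all sufficiently large $\kappa$. There are examples with $k=1$, $R=1$ and $n=d\le\kappa$ such that, for $\phi_i(z)=z^2/2$ and $\lambda=1/\kappa$, every randomized algorithm making at most $c\,\kappa^\nu/\log^{3/2}\kappa$ calls to the regularizer has $\E[P(w)-D(\alpha)]>1/\kappa$ for some $g$ satisfying our assumptions.
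\end{theorem}

In particular, the exponent $1/2$ is optimal for $p=1$, so some restriction on the norms is necessary for any improvement.

The extra work $k^4\kappa^3$ per call in Theorem~\ref{thm:smooth} does not depend on $n$ or $d$, but for large $\kappa$ it outweighs the saving. With proximal calls it can be traded against the number of calls.

\begin{theorem}\label{thm:prox}
Let $p=2$ and $K\in[2,\kappa]$. The accuracy guarantees of Theorems~\ref{thm:smooth} and~\ref{thm:lip} can be achieved with $\tO(\sqrt\kappa/K^{1/6})$ proximal calls, in expected time
\[
\tO\Big(s\,(n+\sqrt{n\kappa})+\frac{\sqrt\kappa}{K^{1/6}}\,(\cC+k^4K^3)\Big).
\]
For $k=O(1)$, choosing $K$ of order $\min\{\kappa,\cC^{1/3}\}$ gives $\tO\big(s(n+\sqrt{n\kappa})+\kappa^{1/3}\cC+\sqrt\kappa\,\cC^{17/18}\big)$.
\end{theorem}

Up to logarithms, the last bound is never worse than \eqref{eqn:sota}. It divides the second term of \eqref{eqn:sota} by $\min\{\kappa^{1/6},\cC^{1/18}\}$. We do not claim that this trade-off is optimal, and Theorem~\ref{thm:lower} does not cover proximal calls.

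\section{Applications}

In both applications $p=2$, the losses are non-negative, and $\frac1n\sum_i\phi_i(0)\le1$.

\subsection{Non-separable penalties}

Let $\Omega$ be a seminorm, such as total variation or a sorted $\ell_1$ norm, and consider
\begin{equation}\label{eqn:pen}
\min_w\ \frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\Omega(w).
\end{equation}
Suppose that $\|x_i\|_2\le R$ and that some minimizer has Euclidean norm at most $B$. Following \cite{SZ12}, take $\lambda=\epsilon/B^2$ and $g=\frac12\|\cdot\|_2^2+\Omega/\lambda$. An $(\epsilon/2)$-accurate solution of \eqref{eqn:primal} is then $\epsilon$-accurate for \eqref{eqn:pen}. Either type of call amounts to evaluating $\Omega$ and the proximal map of a multiple of $\Omega$.

\begin{corollary}
Problem \eqref{eqn:pen} can be solved to expected accuracy $\epsilon$ with $\tO(1+(R^2B^2/(\gamma\epsilon))^{1/3})$ evaluations of the proximal map for $(1/\gamma)$-smooth losses, and with $\tO(1+(LRB/\epsilon)^{2/3})$ evaluations for $L$-Lipschitz losses.
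\end{corollary}

\subsubsection*{Related Work}

FISTA \cite{BT09} and the methods of \cite{MS17,AZ18} use order $\epsilon^{-1/2}$ evaluations for smooth losses, and order $\epsilon^{-1}$ for Lipschitz losses after smoothing.

On sparse data the saving is visible in the runtime even if the proximal map takes nearly linear time. Let $d=n$, $s=\tO(1)$ and $\cC=\tO(n)$, so that \eqref{eqn:sota} is $\tO(n\sqrt\kappa)$. For $\kappa\le n^{1/3}$ our runtime is $\tO(n\kappa^{1/3})$. For the common choice $\kappa=n$ it is $\tO(n^{13/9})$ instead of $\tO(n^{3/2})$. This comparison is with methods that treat the proximal map as a black box. For separable penalties, lazy updates already make the calls cheap, and we gain nothing.

\subsection{Multiclass categorization with the trace norm}

Let $w$ be a matrix with one column for each of $k$ classes, and let $X_i^\top w$ list the class scores of an instance $x_i$ with $\|x_i\|_2\le R$. Let $g$ be half the squared Frobenius norm plus a multiple of the trace norm. A call is then one singular value decomposition. The multiclass hinge loss is $2$-Lipschitz, so Theorem~\ref{thm:lip} applies.

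\begin{corollary}
An expected duality gap of $\epsilon$ can be reached with $\tO(1+(R^2/(\lambda\epsilon))^{1/3})$ singular value decompositions.
\end{corollary}

\subsubsection*{Related Work}

Theorem~2 of \cite{SZ12} gives $\tO(n+R^2/(\lambda\epsilon))$ decompositions. Smoothing combined with acceleration \cite{N05,MS17} gives $\tO(1+(R^2/(\lambda\epsilon))^{1/2})$.

\section{Proofs}

Unless stated otherwise, the losses are smooth. After rescaling, we may assume that $R=\gamma=1$ and that $h$ is $(1/\kappa)$-strongly convex.

For the upper bounds we may also assume $q\le\max\{2,\ln d\}$. Indeed, lowering $q$ to this value preserves the strong convexity of $g$, multiplies $R$ by at most $\mathrm e$, and does not increase $\nu$.

On $(\reals^k)^n$ we use the inner product $\ip{a,z}=\frac1n\sum_ia_i^\top z_i$ and the mutually dual norms
\[
\|z\|^2=\frac1n\sum_i\|z_i\|_\infty^2,\qquad\|a\|_*^2=\frac1n\sum_i\|a_i\|_1^2.
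\]
Then $\Phi$ is $1$-smooth, $\|Aw\|\le\|w\|_p$, and $\|A^*a\|_q\le\|a\|_*$. Put $a^*=\nabla\Phi(Aw^*)$ and $v^*=-A^*a^*$. Optimality of $w^*$ gives $v^*\in\partial h(w^*)$ and $w^*=\nabla h^*(v^*)$.

Let $\cB_F(z',z)=F(z')-F(z)-\ip{\nabla F(z),z'-z}$ be the Bregman divergence. We use four standard facts.
\begin{itemize}
\item The function $h^*$ is $\kappa$-smooth with respect to $\|\cdot\|_q$.
\item For $r\in(1,2]$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$.
\item Independent centered vectors satisfy $\E\|\sum_lY_l\|_q^2\le q\sum_l\E\|Y_l\|_q^2$.
\item In any norm, a convex $1$-smooth function $F$ satisfies
\begin{equation}\label{eqn:coco}
\cB_F(z',z)\ge\tfrac12\|\nabla F(z')-\nabla F(z)\|_*^2.
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:basic}
For every atom $(u,c)$ and every $y\in(\reals^k)^n$,
\begin{equation}\label{eqn:basic}
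\Phi(y)+c-P^*\ge\tfrac12\|\nabla\Phi(y)-a^*\|_*^2+\ip{a^*,y-Au}+\tfrac1{2\kappa}\|u-w^*\|_p^2.
\end{equation}
Moreover, $\alpha=-\nabla\Phi(Au)$ satisfies $\Phi(Au)+c-D(\alpha)\le4\kappa\,\err(u,c)$.
\end{lemma}
\begin{proof}
For \eqref{eqn:basic}, add \eqref{eqn:coco} for $\Phi$ at $(y,Aw^*)$ to the inequality $c\ge h(w^*)+v^{*\top}(u-w^*)+\frac1{2\kappa}\|u-w^*\|_p^2$.

Now let $e=\err(u,c)$ and $v=A^*\alpha$. Taking $y=Au$ in \eqref{eqn:basic} gives $\|v-v^*\|_q^2\le2e$ and $\|u-w^*\|_p^2\le2\kappa e$. The quantity to be bounded equals $c+h^*(v)-v^\top u$. By smoothness of $h^*$ at $v^*$, it is at most
\[
\big[c-h(w^*)-v^{*\top}(u-w^*)\big]+(v^*-v)^\top(u-w^*)+\tfrac\kappa2\|v-v^*\|_q^2.
\]
The bracket is at most $e$ by convexity of $\Phi$. The total is therefore at most $(1+2\sqrt\kappa+\kappa)e\le4\kappa e$.
\end{proof}

The next lemma constructs the noise. For $p=2$ one could perturb $w$ by a Gaussian vector, but each sample would cost a pass over the data. We avoid this with the sketch of \cite{CCF02}.

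\begin{lemma}\label{lem:noise}
Let $T\ge2$ be an integer and $b=40k^2T^2$. In time $\tO(sn+d+nkb)$ one can construct a linear map $G:\reals^b\to(\reals^k)^n$ such that, with probability at least $0.9$, we have $\E_\zeta\|G\zeta\|^4\le1$ and
\begin{equation}\label{eqn:interp}
\|A^*a\|_q\le\Lambda\,\|a\|_*^{1-2/q}\big(\|G^*a\|_2+\|a\|_*/\sqrt T\big)^{2/q}\quad\text{for all }a.
\end{equation}
Here $G^*$ is the adjoint of $G$, and $\Lambda=O(\log(dT)\sqrt{\log2k})$.
\end{lemma}
\begin{proof}
Let $\ell_0=\lceil\log_2(dT)\rceil$. For a column $x$ and $0\le\ell<\ell_0$, let $x^{(\ell)}$ retain the entries of $x$ whose absolute value lies in $(2^{-\ell-1},2^{-\ell}]$. The entries left over have $\ell_q$ norm at most $1/T$. Let $\hat x$ be the concatenation of the vectors $2^{-(\ell+1)(q/2-1)}x^{(\ell)}$. Then $\|\hat x\|_2^2\le\|x\|_q^q\le1$.

Given $a$, define $v^{(\ell)}$ and $\hat v$ in the same way as $A^*a$, with each column $x$ replaced by $x^{(\ell)}$ and $\hat x$, respectively. Since $\|v^{(\ell)}\|_\infty\le2^{-\ell}\|a\|_*$,
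\[
\|v^{(\ell)}\|_q^q\le(2^{-\ell}\|a\|_*)^{q-2}\|v^{(\ell)}\|_2^2\le(2\|a\|_*)^{q-2}\|\hat v\|_2^2.
\]
By the triangle inequality,
\begin{equation}\label{eqn:levels}
\|A^*a\|_q\le2\ell_0\|a\|_*^{1-2/q}\|\hat v\|_2^{2/q}+\|a\|_*/T.
\end{equation}

Let $S$ have $b$ rows and independent columns, each with a single random sign in a uniformly random position. Expanding the square shows that $\E((S\hat x)^\top S\hat x'-\hat x^\top\hat x')^2\le2/b$. Let $\eta_{ii'}$ be the largest absolute error of this form over columns $x$ of $X_i$ and $x'$ of $X_{i'}$. Then $\E\eta_{ii'}^2\le2k^2/b=1/(20T^2)$. With probability at least $0.9$ we therefore have both $n^{-2}\sum_{i,i'}\eta_{ii'}^2\le T^{-2}$ and $n^{-1}\sum_i\eta_{ii}^2\le1$. On this event, Cauchy--Schwarz gives
\begin{equation}\label{eqn:sketch}
\|\hat v\|_2^2\le\|S\hat v\|_2^2+n^{-2}\sum_{i,i'}\eta_{ii'}\|a_i\|_1\|a_{i'}\|_1\le\|S\hat v\|_2^2+\|a\|_*^2/T.
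\end{equation}

Let the entry of $G_0\zeta$ that corresponds to a column $x$ be $\zeta^\top S\hat x$, so that $G_0^*a=S\hat v$. Jensen's inequality and the moment bound for a maximum of $k$ Gaussians give
\[
\E_\zeta\|G_0\zeta\|^4\le O(\log^22k)\cdot\frac1n\sum_i(1+\eta_{ii})^2=O(\log^22k).
\]
Let $G$ be $G_0$ divided by a suitable constant times $\sqrt{\log2k}$. Then \eqref{eqn:levels} and \eqref{eqn:sketch} imply \eqref{eqn:interp}.
\end{proof}

Suppose we have an atom $(u_0,c_0)$ of error at most $\Delta$. Substitute $u_0+\sqrt\Delta\,w$ for $w$, divide the objective by $\Delta$, and move the linearizations of the losses at the new origin into $h$. This takes one pass over the data and preserves the smoothness and strong convexity constants. A call for the new $h$ costs one call for the old one.

We have now reached the input form of Procedure Halve. In this form $0\le\Phi(z)\le\frac12\|z\|^2$, and \eqref{eqn:basic} gives $\|a^*\|_*\le\sqrt2$ and $\|w^*\|_p\le\sqrt{2\kappa}$. Fix a map $G$ with the properties in Lemma~\ref{lem:noise}, and define
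\[
V_t(z)=\min_{(u,c,y)\in\cA_t}\Phi(y+z)+c-P^*,\qquad e_t=\E_\zeta V_t(Z).
\]
The following lemma is the main step. It holds for every sequence of triples, so it does not matter how they depend on earlier random choices.

\begin{lemma}\label{lem:key}
Suppose that $\|y_t-Au_t\|\le\sigma$ for all $t$. Let $\Lambda'=\Lambda(2\sqrt{\ln T}+4)/\sigma$. Then:
\begin{enumerate}
\item[(a)] The sequence $e_t$ is non-increasing and lies in $[-2\sigma,1+\sigma]$, and $\E_\zeta\|a_t(Z)\|_*^2\le9$.
\item[(b)] For $t'\le t$ we have $\|\bar a_t-\bar a_{t'}\|_*^2\le2(e_{t'}-e_t)$.
\item[(c)] If $e_{t-1}-e_t\le1/T$, then $\|\bar\xi_t-\bar\xi_{t-1}\|_q\le\Lambda'\,T^{-1/2-1/q}$.
\item[(d)] $\bar\xi_t^\top(u_t-w^*)+h(w^*)-c_t\le4\sigma-e_t$.
\item[(e)] The output of Procedure Halve has error at most $e_N+5\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(u_z,c_z,y_z)$ attain $V_t(z)$. First-order optimality says that every $(u,c,y)\in\cA_t$ satisfies
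\begin{equation}\label{eqn:foc}
c+\ip{a_t(z),y}\ge c_z+\ip{a_t(z),y_z}.
\end{equation}
Together with \eqref{eqn:coco}, this gives
\begin{equation}\label{eqn:pyth}
\Phi(y+z)+c-P^*\ge V_t(z)+\tfrac12\|\nabla\Phi(y+z)-a_t(z)\|_*^2.
\end{equation}
In particular, $a_t(z)$ does not depend on the choice of minimizer. The function $V_t$ is convex, and $V_t(z')\le V_t(z)+\ip{a_t(z),z'-z}+\frac12\|z'-z\|^2$. Hence it is $1$-smooth, with gradient $a_t$.

Every triple in $\cA_t$ has $c\ge h(u)$ and $\|y-Au\|\le\sigma$. By \eqref{eqn:basic} and the definition of $V_0$,
\begin{equation}\label{eqn:sandwich}
\tfrac12\|a_t(z)-a^*\|_*^2+\ip{a^*,z}-\sqrt2\,\sigma\le V_t(z)\le V_0(z)\le1+\tfrac12\|z\|^2.
\end{equation}

(a) The sets $\cA_t$ increase, so $e_t$ is non-increasing. Take expectations in \eqref{eqn:sandwich}, using $\E Z=0$ and $\E\|Z\|^2\le\sigma^2$. This gives the range of $e_t$, and also $\E\|a_t(Z)-a^*\|_*^2\le2.1$. Finally, $\sqrt{2.1}+\sqrt2\le3$.

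(b) Apply \eqref{eqn:pyth} to the triple that attains $V_{t'}(z)$, take expectations, and use Jensen's inequality.

(c) Let $\psi(\zeta)=V_{t-1}(Z)-V_t(Z)$. Then $\psi\ge0$ and $\E\psi\le1/T$. By \eqref{eqn:sandwich} and $\E\|Z\|^4\le\sigma^4$, we also have $\E\psi^2\le4$. Gaussian integration by parts gives
\[
\sigma G^*(\bar a_{t-1}-\bar a_t)=\E\nabla\psi(\zeta)=\E[\zeta\,\psi(\zeta)].
\]
Let $x$ be a Euclidean unit vector and $\beta=2\sqrt{\ln T}$. Then $\E(x^\top\zeta-\beta)_+^2\le\exp(-\beta^2/2)=T^{-2}$. Since $\psi\ge0$,
\[
\E[x^\top\zeta\,\psi]\le\beta\,\E\psi+\E[(x^\top\zeta-\beta)_+\psi]\le(\beta+2)/T.
\]
Thus $\|G^*(\bar a_{t-1}-\bar a_t)\|_2\le(\beta+2)/(\sigma T)$. By (b), $\|\bar a_{t-1}-\bar a_t\|_*\le\sqrt{2/T}$. Substituting both bounds into \eqref{eqn:interp} proves the claim.

(d) By \eqref{eqn:foc} and then convexity of $\Phi$,
\begin{align*}
c_t-h(w^*)+\ip{a_t(z),y_t-Aw^*}&\ge c_z-h(w^*)+\ip{a_t(z),y_z-Aw^*}\\
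&\ge V_t(z)-\big[\Phi(Aw^*+z)-\Phi(Aw^*)\big].
\end{align*}
Take the expectation at $z=Z$. The bracket contributes at most $\sigma^2/2$. By (a), replacing $y_t$ by $Au_t$ costs at most $3\sigma$.

(e) Jensen's inequality gives $V_N(0)\le e_N$, so the final triple satisfies $\Phi(y)+c-P^*\le e_N+\sigma$. Then \eqref{eqn:basic} implies $\|\nabla\Phi(y)\|_*\le3$. Hence $\Phi(Au)\le\Phi(y)+3\sigma+\sigma^2/2$.
\end{proof}

We take $T$ to be the least integer $T\ge2$ for which
\begin{equation}\label{eqn:T}
\Lambda'\,T^{-1/2-1/q}\le\theta/2=\tfrac12\sqrt{\sigma T/\kappa}.
\end{equation}
Then $T=\tO(\kappa^\nu)$, and in particular $T^2=\tO(\kappa)$. Put $\omega^2=\min\{\sigma\theta^2,1/N\}$, so that $\omega^{-2}=\tO(\kappa/T)$.

\subsection{Proof of Theorem~\ref{thm:smooth}}

We first construct the estimates. They use coordinate sampling as in \cite{CHW12} and a stored reference vector as in \cite{JZ13}. The \emph{ideal run} is the run in which any $y_t$ with $\|y_t-Au_t\|>\sigma$ is replaced by $Au_t$ at no cost.

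\begin{lemma}\label{lem:est}
The estimates can be implemented so that the actual run equals the ideal run with probability at least $0.99$, and the ideal run has the following properties.
\begin{enumerate}
\item[(a)] Conditionally on everything drawn before it, each estimate $\xi$ of $\bar\xi_t$ satisfies $\E\|\xi-\bar\xi_t\|_q^2\le\omega^2$ and $\|\E\xi-\bar\xi_t\|_q\le\sigma/\kappa$.
\item[(b)] $\E\|\tilde v_t\|_q^2\le16$ and $\E\|u_t-w^*\|_p^2\le36\kappa^2$.
\item[(c)] The expected runtime is $\tO\big(s(n+\sqrt{n\kappa})+T\cC+Tk^4\kappa^2(n+T)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Estimating $Au$.} For $u\ne0$, draw a coordinate $l$ with probability $\pi_l=|u_l|^p/\|u\|_p^p$. For a column $x$, the variable $x_lu_l/\pi_l$ has mean $x^\top u$. By H\"older's inequality its second moment is
\[
\|u\|_p^p\sum_{l:\,u_l\ne0}x_l^2|u_l|^{2-p}\le\|x\|_q^2\|u\|_p^2\le\|u\|_p^2.
\]
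Take the median of $O(\log(nkN))$ means, each of $\lceil4\|u\|_p^2/\sigma^2\rceil$ draws. With probability at least $1-1/(100N)$, this estimates all $nk$ entries of $Au$ to within $\sigma$. The time is $\tO(d+nk(1+\|u\|_p^2))$. A union bound over $t$ proves the first assertion.

\emph{Estimating $\bar\xi_t$.} Let $J=\lceil144k/\omega^2\rceil$ and $\delta=\min\{\sigma/\kappa,\omega/4\}$. Draw $J$ fresh copies of $Z$. For each copy, solve the problem defining $V_t(Z)$ to accuracy $\delta^2/2$. By \eqref{eqn:pyth}, this gives $a_t(Z)$ to within $\delta$. Let $\hat a$ be the average of the results. Since $\ip{a,a}\le\|a\|_*^2\le k\ip{a,a}$, Lemma~\ref{lem:key}(a) gives
\begin{equation}\label{eqn:ahat}
\big(\E\|\hat a-\bar a_t\|_*^2\big)^{1/2}\le3\sqrt{k/J}+\delta\le\omega/2,\qquad\|\E\hat a-\bar a_t\|_*\le\delta.
\end{equation}

We store a reference vector $\tilde a$, initially $0$, together with $A^*\tilde a$. If $\|\hat a-\tilde a\|_*^2>\sqrt{n/\kappa}$, we \emph{reset} $\tilde a$ to $\hat a$ and recompute $A^*\tilde a$. We then draw $B=\lceil16q\sqrt{n/\kappa}/\omega^2\rceil$ independent uniform indices $i_l$ and return
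\[
\xi=-A^*\tilde a-\frac1B\sum_{l=1}^BX_{i_l}(\hat a_{i_l}-\tilde a_{i_l}).
\]
Given $\hat a$, the mean of $\xi$ is $-A^*\hat a$, and its mean squared deviation is at most $4q\|\hat a-\tilde a\|_*^2/B\le\omega^2/4$. Together with \eqref{eqn:ahat}, this proves (a).

\emph{Proof of (b).} The vector $\tilde v_t$ is a convex combination of $\xi_0,\ldots,\xi_{t-1}$. Hence $\|\tilde v_t\|_q\le3+\max_{l<t}\|\xi_l-\bar\xi_l\|_q$, and the maximum has second moment at most $N\omega^2\le1$. The second bound follows from $\|u_t-w^*\|_p\le\kappa\|\tilde v_t-v^*\|_q$.

\emph{Proof of (c).} There are $2N+1$ estimates $\xi$. Altogether they sample $(2N+1)B=\tO(\sqrt{n\kappa})$ examples. Suppose that consecutive resets occur at steps $t'\le t$, with averages $\hat a'$ and $\hat a$. By Lemma~\ref{lem:key}(b),
\[
\sqrt{n/\kappa}<\|\hat a-\hat a'\|_*^2\le6(e_{t'}-e_t)+3\|\hat a-\bar a_t\|_*^2+3\|\hat a'-\bar a_{t'}\|_*^2.
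\]
Sum over consecutive pairs of resets. The first terms telescope to at most $12$. The other terms have total expectation at most $6(2N+1)\omega^2/4\le6$. So the expected number of resets is at most $1+18\sqrt{\kappa/n}$. Their expected cost is $O(s(n+\sqrt{n\kappa})+Nd)$.

By (b), each $y_t$ takes expected time $\tO(d+nk\kappa^2)$.

It remains to bound the cost of minimizing over $\cA_t$. We optimize the weights of the convex combination, so no $d$-dimensional vector is involved. The ellipsoid method minimizes a convex function of range at most $W$, over a simplex of dimension at most $N$, to accuracy $\delta^2/2$ in $O(N^2\log(2+NW/\delta^2))$ iterations (see \cite{B15}). Each iteration uses one value, one gradient and $O(N^2)$ further operations. Here this amounts to $\tO(nkN+N^2)$ per iteration.

As $\Phi\ge0$, we can use the computable bound $W=\max_l[\Phi(y_l+Z)+c_l]-\min_lc_l$. We have $0\le c_0-h(w^*)\le1+\kappa$, and for $l\ge1$,
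\[
v^{*\top}(u_l-w^*)\le c_l-h(w^*)\le\tilde v_l^\top(u_l-w^*).
\]
Therefore (b) gives $\E W=O(N\kappa^2)$, and the logarithm is $\tO(1)$ in expectation. Drawing $Z$ costs $O(nkb)$. The $J=\tO(k\kappa/T)$ problems of one estimate thus take expected time
\[
\tO\Big(\frac{k\kappa}T\,(nk^3T^2+nkT^3+T^4)\Big)=\tO\big(k^4\kappa^2(n+T)\big).
\]
The output requires one more minimization and $O(Nd)$ operations.
\end{proof}

The averaging argument in the next proof is the optimistic form of acceleration described in \cite{WA18}.

\begin{lemma}\label{lem:halve}
Stop Procedure Halve, and return its input, if it exceeds ten times the time bound of Lemma~\ref{lem:est}(c). Then, with probability at least $1/2$ over $G$ and the run, the output has error at most $1/2$.
\end{lemma}
\begin{proof}
Consider the ideal run with a good map $G$. Define $\cE(v)=h^*(v)+h(w^*)-v^\top w^*\ge0$. Suppose that step $t$ is accepted and changes $v$ to $v^+$. Smoothness of $h^*$ at $\tilde v_t$ gives
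\[
h^*(v^+)\le u_t^\top v^+-c_t+\tfrac{\kappa\tau^2}2\|\xi_t-\xi_{t-1}\|_q^2.
\]
Since $u_t^\top v-c_t\le h^*(v)$, it follows that
\[
\cE(v^+)\le(1-\tau)\cE(v)+\tau\big[\xi_t^\top(u_t-w^*)+h(w^*)-c_t\big]+\tfrac{\kappa\tau^2}2\|\xi_t-\xi_{t-1}\|_q^2.
\]
Let $I_t$ be the indicator that step $t$ is accepted. Let $j_t$ and $M_t$ be the values of $j$ and $\frac12j(j+1)\cE(v)$ after step $t$. On an accepted step $\tau=2/(j_t+1)$. So Lemma~\ref{lem:key}(d) gives
\[
M_t-M_{t-1}+I_tj_t(e_t+2\sigma)\le6\sigma N+I_tj_t(\xi_t-\bar\xi_t)^\top(u_t-w^*)+\kappa I_t\|\xi_t-\xi_{t-1}\|_q^2.
\]

The variables $I_t$, $j_t$ and $u_t$ are determined before $\xi_t$ is drawn. By Lemma~\ref{lem:est}, the middle term on the right has expectation at most $N\cdot(\sigma/\kappa)\cdot6\kappa=6\sigma N$. On an accepted step, $\|\xi_t-\xi_{t-1}\|_q\le\theta+\|\xi_t-\xi_t'\|_q$. So the last term has expectation at most $\kappa(\theta+2\omega)^2\le9\sigma T\le2\sigma N$. Now sum over $t$, using $M_0=0\le M_N$ and $e_t+2\sigma\ge e_N+2\sigma\ge0$. This yields
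\begin{equation}\label{eqn:sum}
\E\big[\tfrac12j_N^2(e_N+2\sigma)\big]\le14\sigma N^2.
\end{equation}

By Lemma~\ref{lem:key}(a), at most $2T=N/4$ steps have $e_{t-1}-e_t>1/T$. By Lemma~\ref{lem:key}(c) and \eqref{eqn:T}, any other step is rejected only if $\xi_t'$ or $\xi_{t-1}$ misses its target by more than $\theta/4$. The expected number of steps at which this happens is at most $32\sigma N$. Hence $j_N\ge N/2$ with probability at least $1-128\sigma$.

By \eqref{eqn:sum}, the probability that both $j_N\ge N/2$ and $e_N+2\sigma>1/4$ is at most $448\sigma$. Lemma~\ref{lem:key}(e) now shows that the output has error at most $1/2$, except with probability $576\sigma<0.06$. A bad map $G$, a departure from the ideal run, and the time limit add at most $0.1+0.01+0.1$ to the failure probability.
\end{proof}

To remove $n$ from the last term of the runtime we subsample. Let $f_i(w)=\phi_i(X_i^\top w)$ and $f=\frac1n\sum_if_i$. For a point $\tilde w$ and independent uniform indices $i_1,\ldots,i_m$, define
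\begin{equation}\label{eqn:fhat}
\hat f(w)=f(\tilde w)+\nabla f(\tilde w)^\top(w-\tilde w)+\frac1m\sum_{l=1}^m\cB_{f_{i_l}}(w,\tilde w).
\end{equation}
Then $\E\hat f(w)=f(w)$ for each $w$. Once the affine part is moved into $h$, minimizing $\hat f+h$ is a problem of our form with $m$ examples. Since $\hat f$ dominates its affine part,
\begin{equation}\label{eqn:minfhat}
\min_w\,(\hat f+h)(w)\ge D(-\nabla\Phi(A\tilde w)).
\end{equation}
The function $Q=f-\hat f$ has a $2$-Lipschitz gradient that vanishes at $\tilde w$. Therefore
\begin{equation}\label{eqn:Q}
Q(w)-Q(w')\le2\|w'-\tilde w\|_p\|w-w'\|_p+\|w-w'\|_p^2.
\end{equation}
The following lemma is a variant of the replace-one stability argument of \cite{BE02,WWS17}.

\begin{lemma}\label{lem:stab}
Let $H$ be closed and $(1/K)$-strongly convex, let $m\ge2K$, and let $\hat w$ minimize $\hat f+H$. Then
\[
\E[f(\hat w)-\hat f(\hat w)]\le\frac{16K}m\,\E\,\cB_{\hat f}(\tilde w,\hat w).
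\]
\end{lemma}
\begin{proof}
Write $F_i=\cB_{f_i}(\cdot,\tilde w)$. Let $\hat w'$ be the minimizer after $i=i_1$ is replaced by an independent index $i'$. Put $\delta=\|\hat w-\hat w'\|_p$, $\beta=\|\nabla F_i(\hat w)\|_q$ and $\beta'=\|\nabla F_{i'}(\hat w')\|_q$. The variables $\beta$ and $\beta'$ have the same distribution. Strong convexity of the two objectives, followed by smoothness of $F_i$ and $F_{i'}$, gives
\[
\frac{\delta^2}K\le\frac{F_i(\hat w')-F_i(\hat w)+F_{i'}(\hat w)-F_{i'}(\hat w')}m\le\frac{(\beta+\beta')\delta+\delta^2}m.
\]
Thus $\delta\le2K(\beta+\beta')/m$. By symmetry, and because $\hat w'$ is independent of $i$,
\[
\E[f(\hat w)-\hat f(\hat w)]=\E[F_i(\hat w')-F_i(\hat w)]\le\E[\beta\delta+\delta^2/2]\le\frac{8K}m\,\E\beta^2.
\]
Finally, \eqref{eqn:coco} and symmetry give $\E\beta^2\le2\,\E\,\cB_{f_i}(\tilde w,\hat w)=2\,\E\,\cB_{\hat f}(\tilde w,\hat w)$.
\end{proof}

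\begin{lemma}\label{lem:solve}
Given $\eta\in(0,1)$ and an atom of unknown error $e$, one can compute an atom of expected error at most $\eta e$. The number of calls and the runtime are as in Theorem~\ref{thm:smooth}, with $\eta$ in place of $\epsilon$ inside the logarithms.
\end{lemma}
\begin{proof}
Let $m=\lceil64\kappa\rceil$, and suppose first that $n\le m$. Compute the gap $\Delta$ of Lemma~\ref{lem:basic}, so that $e\le\Delta\le4\kappa e$. If $\Delta=0$ we are done. Otherwise run Procedure Halve with the error bounds $\Delta,\Delta/2,\ldots$, for $\ell=\lceil\log_2(8\kappa/\eta)\rceil$ levels. Repeat each level $\lceil\log_2(2\ell/\eta)\rceil$ times, and always keep the atom of smallest value.

The error never increases. By Lemma~\ref{lem:halve}, it ends at most $\eta e/2$ with probability at least $1-\eta/2$. Since $n+T=\tO(\kappa)$, the cost is as claimed.

Now let $n>m$. It suffices to halve the expected error and repeat. Let $(\tilde w,c)$ be the current atom. Form \eqref{eqn:fhat}, and let $\hat w$ minimize $\hat P=\hat f+h$. Optimality of $\hat w$ gives $\cB_{\hat f}(\tilde w,\hat w)\le\hat P(\tilde w)-\hat P(\hat w)$. Also $\hat P(\tilde w)=P(\tilde w)$ and $\E\hat P(\hat w)\le\E\hat P(w^*)=P^*$. By Lemma~\ref{lem:stab},
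\[
\E P(\hat w)\le\tfrac34\,\E\hat P(\hat w)+\tfrac14P(\tilde w)\le P^*+e/4.
\]

By \eqref{eqn:minfhat} and Lemma~\ref{lem:basic}, the current atom has error at most $4\kappa e$ for $\hat P$. Hence $\|\hat w-\tilde w\|_p^2\le8\kappa^2e$. Apply the first case to $\hat P$ with a parameter $\eta'$. It returns an atom $(w,c')$ whose error $\hat e$ for $\hat P$ satisfies $\E\hat e\le4\eta'\kappa e$, and we have $\|w-\hat w\|_p^2\le2\kappa\hat e$. By \eqref{eqn:Q},
\[
\E[f(w)+c'-P(\hat w)]=\E[\hat e+Q(w)-Q(\hat w)]\le O(\kappa^2\sqrt{\eta'})\,e.
\]
This is at most $e/4$ when $\eta'$ is a small constant times $\kappa^{-4}$. One round costs $\tO(sn)$ plus the cost of the first case with $m<n$ examples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
In the original scale, the atom $(\nabla h^*(0),-h^*(0))$ has error at most $1$. Apply Lemma~\ref{lem:solve} with $\eta=\epsilon/(4\kappa)$ to obtain an atom $(w,c)$. Return $w$ and $\alpha=-\nabla\Phi(Aw)$. By Lemma~\ref{lem:basic}, the expected duality gap is at most $\epsilon$.
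\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

\begin{proof}
Choose $\gamma$ with $1/\gamma=\tO(L^2/\epsilon)$ such that $\phi_i-\epsilon/2\le\tilde\phi_i\le\phi_i$. Then $\phi_i^*\le\tilde\phi_i^*\le\phi_i^*+\epsilon/2$. The smoothed objectives $\tilde P$ and $\tilde D$ therefore have initial gap at most $2$, which affects only a logarithm. They also satisfy $P(w)-D(\alpha)\le\tilde P(w)-\tilde D(\alpha)+\epsilon/2$. Apply Theorem~\ref{thm:smooth} to them with accuracy $\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We take $h^*$ to be a locally smoothed maximum, as in \cite{GN15}. Randomized algorithms are handled by an encoding argument, in the spirit of \cite{BGP17}.

\begin{proof}
\emph{The instances.} Let $N\ge1$ be the number of calls and $M=20N$. Let $m$ be the least power of two with $m\ge N\log_2(mM)+2$, so that $m=O(N\log2N)$. Set $n=d=m$, and let the examples be the rows of a Hadamard matrix multiplied by $m^{-1/q}$. Put $\mu=m^{-2/q}$, $\rho=8mM/\mu$ and $r=\max\{p,1+1/\ln m\}$. For $b\in\{1,\ldots,M\}^m$ define
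\[
h_b(w)=b^\top w+\frac1{2\rho}\|w\|_r^2\quad\text{if }\|w\|_1\le\rho,\qquad h_b(w)=\infty\quad\text{otherwise}.
\]
Since $\|w\|_p\le\mathrm e\|w\|_r$, this function is $(1/\kappa_N)$-strongly convex with respect to $\|\cdot\|_p$, where
\[
\kappa_N=\mathrm e^2\rho\ln m=O(N^{2+2/q}\log^32N).
\]
Choose the largest $N$ with $\kappa_N\le\kappa$. Then $N\ge c\,\kappa^\nu/\log^{3/2}\kappa$ and $\kappa\ge160m$, and $g=\kappa h_b$ is $1$-strongly convex.

\emph{A good dual vector locates $b$.} Write $v=A^*\alpha$. Orthogonality of the examples gives $-D(\alpha)=\|v\|_2^2/(2\mu)+h_b^*(v)$. Moreover,
\[
\rho\|v-b\|_\infty-\rho/2\le h_b^*(v)\le\rho\|v-b\|_\infty.
\]
At $v=b$ we have $-D\le mM^2/(2\mu)=\rho M/16$. If $\|v-b\|_\infty>M/8$, then $-D\ge\rho M/10$, so the duality gap is at least $3\rho M/80$. Say that the algorithm \emph{succeeds} if its output satisfies $\|v-b\|_\infty\le M/8$.

\emph{Calls are local.} Let $w=\nabla h_b^*(v)$. The $j$th partial derivative of $\frac1{2\rho}\|\cdot\|_r^2$ at $w$ has the sign of $w_j$ and absolute value at most $1$. Let $\beta\ge0$ be the multiplier of the constraint $\|w\|_1\le\rho$. The optimality conditions give $|v_j-b_j|\le\beta+1$ for all $j$, and $|v_j-b_j|\ge\beta$ whenever $w_j\ne0$. Hence $w$ is supported on
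\[
S(v)=\{j:\ |v_j-b_j|\ge\|v-b\|_\infty-1\}.
\]
So the answer to a call can be computed from the entries of $b$ on any superset of $S(v)$, by maximizing over the vectors supported there.

\emph{Counting.} Fix the random choices of the algorithm, and let $v_1,\ldots,v_N$ be its queries to $h_b^*$. We encode each $b$ on which it succeeds as follows.
\begin{itemize}
\item For each $t$, record a pair $(j,b_j)$ that attains $\|v_t-b\|_\infty$.
\item For each coordinate $j$ that lies in some $S(v_t)$, record the first such $t$. Also record which of the at most four integers compatible with $j\in S(v_t)$ equals $b_j$.
\item For every other coordinate $j$, record which of the at most $M/4+1$ integers within $M/8$ of the output $v_j$ equals $b_j$.
\end{itemize}
By locality, this record lets us replay the calls one at a time and then recover $b$. Each coordinate has at most $4N+M/4+1\le M/2$ possible labels. So the algorithm succeeds on at most $(mM)^N(M/2)^m\le M^m/4$ vectors $b$. Averaging over its random choices, we find a $b$ on which it fails with probability at least $3/4$.

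\emph{Normalization.} The initial gap is $\frac\mu2\|\nabla h_b^*(0)\|_2^2$, which is at most $\Gamma=4mM\rho$. Replace $h_b(w)$ by $h_b(\sqrt\Gamma\,w)/\Gamma$. This preserves the strong convexity constant. As the loss is quadratic, it divides all gaps by $\Gamma$. The initial gap is now at most $1$, and the expected final gap is at least
\[
\frac34\cdot\frac{3\rho M}{80\,\Gamma}=\frac9{1280\,m}>\frac1\kappa.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prox}}

We use Lemma~\ref{lem:solve} inside an outer loop. The loop combines mini-batch proximal steps \cite{WWS17} with the momentum of \cite{AZ18}, in the loopless form of \cite{KHR20}.

\begin{proof}
It suffices to halve the expected error of an atom. The duality gap and Lipschitz losses are then handled as in Theorems~\ref{thm:smooth} and~\ref{thm:lip}. We denote an atom by its first component. Let
\[
\tau=\tfrac12\sqrt{K/\kappa},\qquad\pi=\min\{\tfrac12,\sqrt{K/n}\},\qquad m=\lceil16K/\pi\rceil,\qquad S=\lceil14/\tau\rceil.
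\]
We maintain two atoms $x,\tilde w$ and a point $z$. All three start at the given atom, whose error is $e$. We perform the following step $S$ times.
\begin{enumerate}
\item Put $y=\tau z+\pi\tilde w+(1-\tau-\pi)x$ and $H=h+\frac1{2K}\|\cdot-y\|_2^2$. Draw $\hat f$ as in \eqref{eqn:fhat}, or take $\hat f=f$ if $m\ge n$.
\item Starting from $\tilde w$, apply Lemma~\ref{lem:solve} with a parameter $\eta$ to $\hat f+H$, and call the result $x^+$. This problem has condition number at most $K$, and a call for $H$ is one proximal call. Atoms for $h$ and for $H$ are converted into each other by adding or subtracting the quadratic term.
\item Put $z^+=z+(x^+-y)/\tau$. Put $\tilde w^+=x$ with probability $\pi$, and $\tilde w^+=\tilde w$ otherwise.
\end{enumerate}
Define $\Psi=\err(x)+\err(\tilde w)+\frac1{8\kappa}\|z-w^*\|_2^2$. Initially $\Psi\le\frac94e$.

Suppose first that $x^+$ is the exact minimizer $\hat w$ of $\hat f+H$. Let $\hat P=\hat f+h$ and $v=(y-\hat w)/K$. Optimality of $\hat w$ gives, for every $w$,
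\[
\hat P(w)\ge\hat P(\hat w)+v^\top(w-\hat w)+\cB_{\hat f}(w,\hat w).
\]
Average this inequality over $w=w^*,\tilde w,x$ with weights $\tau,\pi,1-\tau-\pi$. The linear terms add up to
\[
K\|v\|_2^2+\tau v^\top(w^*-z)\ge\tfrac1{8\kappa}\big(\|z^+-w^*\|_2^2-\|z-w^*\|_2^2\big).
\]
By Lemma~\ref{lem:stab}, $\E[\hat P(\hat w)+\pi\cB_{\hat f}(\tilde w,\hat w)]\ge\E P(\hat w)$. This is also true when $\hat f=f$. Therefore
\[
\E\big[\err(x^+)+\tfrac1{8\kappa}\|z^+-w^*\|_2^2\big]\le\pi\,\err(\tilde w)+(1-\tau-\pi)\,\err(x)+\tfrac1{8\kappa}\|z-w^*\|_2^2.
\]
Adding $\E\,\err(\tilde w^+)=(1-\pi)\,\err(\tilde w)+\pi\,\err(x)$ gives $\E\Psi^+\le\Psi-\tau\,\err(x)$.

We now account for the inexact solution. The points $x,\tilde w,z,y$ are all within $O(\sqrt{\kappa\Psi})$ of $w^*$. By \eqref{eqn:minfhat} and Lemma~\ref{lem:basic}, the starting error for $\hat f+H$ is $O(\kappa\Psi)$. Hence $\|\hat w-\tilde w\|_2^2=O(\kappa^2\Psi)$. The final error $\hat e$ satisfies $\E\hat e=O(\eta\kappa\Psi)$, and $\|x^+-\hat w\|_2^2\le2K\hat e$. Using $x^+$ in place of $\hat w$ changes $\Psi^+$ by exactly
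\[
\hat e+Q(x^+)-Q(\hat w)+\tfrac\tau K(z-w^*)^\top(x^+-\hat w).
\]
By \eqref{eqn:Q}, the expectation of this change is at most $O(\kappa^2\sqrt\eta)\Psi$. Take $\eta$ to be a small constant times $\kappa^{-4}S^{-2}$. Then
\[
\E\Psi^+\le(1+1/S)\Psi-\tau\,\err(x).
\]
Unrolling this recursion shows that the iterates $x_0,\ldots,x_{S-1}$ satisfy $\tau\sum_t\E\,\err(x_t)\le(1+1/S)^S\cdot\frac94e\le7e$. By convexity, the average of these atoms has expected error at most $e/2$.

Computing $f(\tilde w)$ and $\nabla f(\tilde w)$ takes one pass at the start, and then $\pi n\le\sqrt{nK}$ examples per step in expectation. Each subproblem has $\min\{m,n\}=O(\sqrt{nK})$ examples. By Lemma~\ref{lem:solve}, a step uses $\tO(K^{1/3})$ calls and expected time $\tO(s\sqrt{nK}+K^{1/3}(\cC+k^4K^3))$. Multiplying by $S=O(\sqrt{\kappa/K})$ completes the proof.
\end{proof}

\end{document}
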